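# Multiaccess Channels with State Known to One Encoder: Degraded Message Sets with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output feedback on the state-dependent multiaccess channel of Zaidi, Kotagiri, Laneman and Vandendorpe. In this model the encoder that knows the state non-causally holds only a common message, and the other encoder also holds an individual message. We give inner and outer bounds for discrete memoryless channels, and three results for the Gaussian channel. If only the informed encoder has feedback, the outer bound that those authors derived without feedback remains valid. We achieve it to within a gap that vanishes as both signal-to-noise ratios grow, uniformly in the interference power. If the uninformed encoder has feedback, we find the sum capacity at every signal-to-noise ratio. It exceeds that outer bound whenever both transmit powers and the interference power are positive. If both encoders have feedback, we find the capacity region to within a gap that vanishes with the noise variance, the other parameters being fixed. The full regions at finite signal-to-noise ratio remain open.

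## I. Introduction

We consider the two-user multiaccess channel (MAC) of Zaidi, Kotagiri, Laneman and Vandendorpe [1]. The channel depends on a memoryless state, which one encoder knows non-causally. This *informed* encoder holds a common message. The *uninformed* encoder holds the common message and an individual message. We add noiseless output feedback to one or both encoders and ask what becomes of the capacity region.

For a single user, the capacity with non-causal state information is due to Gel'fand and Pinsker [2]. Costa [3] showed that dirty paper coding (DPC) removes the whole effect of Gaussian interference, and Merhav and Weissman [4] showed that feedback adds nothing. For a Gaussian MAC whose encoders both know the interference, Wu, Vishwanath and Arapostathis [5] recovered Ozarow's feedback region [6]. Without states, feedback does not help a MAC with degraded message sets, since the cut-set bound is already tight.

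With asymmetric state information, Somekh-Baruch, Shamai and Verdú [7] solved the case in which the informed encoder holds both messages. For the opposite assignment, the inner and outer bounds of [1] do not meet. The outer bound lets the informed input depend arbitrarily on the uninformed one, although the informed encoder does not know the individual message. Yang, Liang, Shamai and Poor [8] removed this freedom and obtained the tightest outer bounds without feedback that we know of.

This raises the question of whether the outer bound of [1] describes some other communication problem. Feedback to the informed encoder is a natural candidate, because the bound survives it. The standard way to use such feedback is decode-and-forward [9] with generalized DPC. The work closest to ours, [10], uses this scheme for a relay channel with an informed relay. It does not reach the bound in general (Corollary 1).

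For the Gaussian channel with powers $P_1,P_2$, interference variance $Q$ and noise variance $N$, all positive, we prove the following.

1. With feedback to the informed encoder only, the outer bound of [1] is achieved to within $O\big(\sqrt{N/\min\{P_1,P_2\}}\big)$ bits as $\min\{P_1,P_2\}/N\to\infty$, uniformly in $Q$ (Theorem 4).
2. With feedback to the uninformed encoder, the sum capacity is given by an explicit maximization, and it is strictly larger than without feedback (Theorem 5).
3. With feedback to both, the capacity region is determined to within $O(\sqrt N)$ bits as $N\to0$ with $P_1,P_2,Q$ fixed (Theorem 6).

The first result rests on a new coding scheme. The uninformed encoder hides a faint copy of its next codeword in the channel noise, and the informed encoder amplifies and forwards the sum. The copy combines coherently with the codeword, while the forwarded noise drives a Schalkwijk–Kailath recursion [11], [4]. Lapidoth and Wigger [12] earlier combined linear feedback with block coding to improve on [9] for a MAC without state. For the other two results, the informed encoder describes future states to the uninformed one. That idea and the accompanying information constraint come from work on coordination by Gossner, Hernández and Neyman [13], Cuff and Zhao [14], and Larrousse and Lasaulce [15].

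## II. Problem Setup

The channel is memoryless with law $W_{Y|X_1,X_2,S}$, and the states are i.i.d. with law $Q_S$. The common message $W_c$ and the individual message $W_1$ are uniform, with rates $R_c$ and $R_1$. They are independent of each other and of the states. With feedback to both encoders, the inputs at time $i$ are
$$X_{1,i}=\phi_{1,i}(W_c,W_1,Y^{i-1}),\qquad X_{2,i}=\phi_{2,i}(W_c,S^n,Y^{i-1}).$$
Encoder 2 is the informed one. For an encoder without feedback, the argument $Y^{i-1}$ is absent. The decoder estimates both messages from $Y^n$.

A capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. We write $\mathcal C_0$ for the region without feedback. We write $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_{12}$ when encoder 1, encoder 2, or both have feedback. Rates are non-negative, logarithms are binary, and $C(z)=\frac12\log(1+z)$.

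## III. Discrete Memoryless Case

Here all alphabets are finite. The proofs are written so that they also apply to the Gaussian channel.

### A. Inner Bound on the Capacity Region

**Definition 1.** Let $\mathcal P$ be the set of joint laws
$$Q_S\,P_{U_1|S}\,P_{X_1|U_1}\,P_{U_2,X_2|U_1,S}\,W_{Y|X_1,X_2,S}$$
for which either $U_1$ is independent of $S$, or
$$I(U_1,U_2;S)<I(U_2;Y|U_1,X_1).\tag{1}$$

**Theorem 1.** *For every law in $\mathcal P$, the region $\mathcal C_{12}$ contains the pairs satisfying*
$$R_1\le I(X_1;Y|U_1,X_2,S),\qquad R_c+R_1\le I(U_1,U_2,X_1;Y)-I(U_1,U_2;S).\tag{2}$$
*If $U_1$ is independent of $S$, these pairs lie in $\mathcal C_2$. Those with $R_1=0$ always lie in $\mathcal C_1$.*

**Proof.** We may assume that the inequalities in (2) are strict, except that $R_1$ may be zero. Fix a small $\delta>0$, and suppose first that (1) holds. We use $T$ blocks of length $n$. Block $t$ carries messages $(w_{c,t},w_{1,t})$, where $w_{1,t}=1$ for $t\le0$ and for $t\ge T-1$. Put $j_t=(w_{c,t},w_{1,t-2})$.

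**Codebook Generation:** Let $L=2^{n[I(U_1;S)+2\delta]}$ and $J=2^{n[I(U_2;S|U_1)+2\delta]}$. Independently for each block, draw words $\mathbf u_1(j,\ell)$, $\ell\le L$, from $P_{U_1}$. On each of them, draw words $\mathbf x_1(j,\ell,w_1)$ from $P_{X_1|U_1}$, and words $\mathbf u_2(j,\ell,\ell',k)$, $\ell'\le L$, $k\le J$, from $P_{U_2|U_1}$.

**Encoding:** Encoder 2 chooses $\ell_t$ by rejection sampling against the states $\mathbf s_t$ of block $t$. Let $\tau=n[I(U_1;S)+\delta]$. It scans the words $\mathbf u_1(j_t,\ell)$ and accepts one with probability $2^{\imath-\tau}\mathbf 1\{\imath\le\tau\}$, where $\imath$ is the information density of the word and $\mathbf s_t$. The first accepted index is $\ell_t$. We set $\ell_{T+1}=1$.

In the same way, conditionally on $\mathbf u_1(j_t,\ell_t)$, it chooses $k_t$ among the words $\mathbf u_2(j_t,\ell_t,\ell_{t+1},k)$. It then draws its input from $P_{X_2|U_1,U_2,S}$. Encoder 1 sends $\mathbf x_1(j_t,\ell_t,w_{1,t})$.

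Before block $t$, encoder 2 thus needs $j_{t+1}$, and hence $w_{1,t-1}$. Encoder 1 needs $\ell_t$. Each obtains this index from the feedback of block $t-1$, as described below.

The index $\ell_1$ is sent in a preamble. This is possible because (1) forces the channel law to depend on $x_2$ for some $x_1$ and some state of positive probability. Otherwise we would have $I(U_2;Y|U_1,X_1)\le I(U_2;S|U_1)$. Signalling in that state gives a channel of positive capacity from encoder 2 to encoder 1, so $O(n)$ uses suffice, independently of $T$.

**Decoding:** We analyze the system in which both encoders use the true indices. The actual system agrees with it until the first error.

Each rejection trial succeeds with probability $2^{-\tau}\Pr[\imath\le\tau\mid\mathbf s_t]$. An accepted word has law $P^n_{U_1|S}$ conditioned on $\imath\le\tau$. The corresponding statements hold for $\mathbf u_2$. By the law of large numbers, both searches succeed with probability tending to one, and the sequences of a block are within vanishing total variation of i.i.d. sequences with the chosen law.

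A test for a mutual information $I$ accepts a word if its information density exceeds $n(I-\delta)$. The true words pass with probability tending to one. A word drawn independently of the observation, given the conditioning sequences, passes with probability at most $2^{-n(I-\delta)}$ by Markov's inequality. Three tests are used.

- Encoder 2 finds $w_{1,t}$ by the test for $I(X_1;Y|U_1,X_2,S)$. It succeeds by the first bound in (2).
- Encoder 1 finds $\ell_{t+1}$ by the test for $I(U_2;Y|U_1,X_1)$. There are at most $LJ$ words with a wrong $\ell'$, so it succeeds by (1).
- The decoder works backward. At block $t$ it knows $w_{1,t}$ and $\ell_{t+1}$. It finds $(j_t,\ell_t)$ by the test for $I(U_1,U_2,X_1;Y)$, among $2^{n(R_c+R_1)}LJ$ triples of words. It succeeds by the second bound in (2).

In the last test, the words indexed by $(j_t,\ell)$ with $\ell\ne\ell_t$ may have been examined by the encoder. However, on the event that $\ell$ is not selected, the output equals the output obtained when $\ell$ is deleted from the list. That output is independent of those words, so the same bound applies.

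We now fix the codebooks and the encoder's randomness, and let $n\to\infty$ and then $T\to\infty$. If $U_1$ is independent of $S$, take $L=1$. The preamble and the second test then disappear, so neither (1) nor feedback to encoder 1 is needed. If $R_1=0$, the first test disappears. ∎

### B. Outer Bound on the Capacity Region

**Theorem 2.** *Every pair in $\mathcal C_{12}$ satisfies, for some $P_{X_1,X_2|S}$,*
$$R_1\le I(X_1;Y|X_2,S),\tag{3}$$
$$R_c+R_1\le I(X_1;Y)-I(X_1;S)+I(X_2;Y|X_1,S),\tag{4}$$
$$I(X_1;S)\le I(X_2;Y|X_1,S).\tag{5}$$
*For pairs in $\mathcal C_2$, $X_1$ can be taken independent of $S$.*

**Remark 1.** The right side of (4) equals $I(X_1,X_2;Y|S)-I(X_1;S|Y)$. For $\mathcal C_2$, the theorem is therefore the outer bound of [1, Theorem 2]. Feedback to encoder 1 replaces the independence of $X_1$ and $S$ by the constraint (5).

**Proof.** Write $M=(W_c,W_1)$ and $H_i=H(Y_i|X_{1,i},X_{2,i},S_i)$. The chain rule gives $H(Y^n|M,S^n)=\sum_iH_i$. By Fano's inequality, for some $\epsilon_n\to0$,
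$$n(R_1-\epsilon_n)\le I(W_1;Y^n|W_c,S^n)\le\sum_i\big[H(Y_i|X_{2,i},S_i)-H_i\big].$$
Since $X_{1,i}$ is a function of $(M,Y^{i-1})$, we also have
$$\begin{aligned}n(R_c+R_1-\epsilon_n)&\le H(Y^n)-H(Y^n|M,S^n)-H(S^n)+H(S^n|M,Y^n)\\&\le\sum_i\big[H(Y_i)-H_i-H(S)+H(S_i|X_{1,i},Y_i)\big].\end{aligned}$$
Finally, expanding $H(S^n,Y^n|M)$ in two orders gives
$$nH(S)+\sum_iH_i=\sum_iH(S_i,Y_i|M,S^{i-1},Y^{i-1})\le\sum_iH(S_i,Y_i|X_{1,i}).$$
Conditional entropy is concave in the joint law, and $H_i$ is linear in it. Averaging the law over $i$ and passing to a limit point yields (3)–(5). Without feedback to encoder 1, $X_{1,i}$ is a function of $M$ and is independent of $S_i$. ∎

## IV. The Gaussian MAC

### A. Channel Model

The output is
$$Y_i=X_{1,i}+X_{2,i}+S_i+Z_i,$$
where $S_i\sim\mathcal N(0,Q)$ and $Z_i\sim\mathcal N(0,N)$ form independent i.i.d. sequences. The inputs satisfy $\sum_iX_{k,i}^2\le nP_k$. We assume $P_1,P_2,Q,N>0$.

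The proof of Theorem 1 applies to jointly Gaussian variables with finite mutual informations and $\mathbb EX_k^2<P_k$. Each encoder computes a block before sending it, and sends zeros if the block exceeds the power limit. This happens with vanishing probability. The preamble treats the state as noise. Continuity then allows $\mathbb EX_k^2=P_k$.

The proof of Theorem 2 applies with differential entropies and $H_i=h(Z)$. Let $K$ be the second-moment matrix of $(X_{1,i},X_{2,i},S_i)$ averaged over $i$. Each averaged entropy to be bounded is at most its value for a centered Gaussian triple with covariance $K$. Conditional variances are upper semicontinuous in $K$, so we may pass to a limit point. Thus (3)–(5) hold for a jointly Gaussian triple that meets the power constraints. In particular,
$$R_1\le C\Big(\frac{\operatorname{Var}(X_1|X_2,S)}N\Big),\qquad R_c+R_1\le\frac12\log\frac{\operatorname{Var}(Y)\operatorname{Var}(S|X_1,Y)}{QN}.\tag{6}$$

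Such a triple can be written as
$$X_1=\sqrt{P_1'}\,G,\qquad S=\rho\sqrt Q\,G+\sqrt{Q(1-\rho^2)}\,G',\qquad X_2=xG-yG'+B.\tag{7}$$
Here $G,G'$ are standard Gaussian, $B$ has variance $b$, the three are independent, and $P_1'\le P_1$. Constraint (5) becomes
$$(1-\rho^2)(b+N)\ge N.\tag{8}$$
For $P_1'=P_1$, the right side of (4) is
$$\Psi(\rho,x,y)=C\Big(\frac{(\sqrt{P_1}+x+\rho\sqrt Q)^2}{b+(\sqrt{Q(1-\rho^2)}-y)^2+N}\Big)+C\Big(\frac bN\Big)+\frac12\log(1-\rho^2).$$
When $\rho=0$, we have $\operatorname{Var}(X_1|X_2,S)=P_1'b/(b+x^2)$, with the ratio read as 1 if $b=x=0$.

For non-negative $A,b,q$, the sum $C(A/(b+q+N))+C(b/N)$ increases with $A$ and $b$ and decreases with $q$. In evaluating these expressions we may therefore take $P_1'=P_1$ and $\rho,x,y\ge0$, with
$$b=P_2-x^2-y^2\ge0.$$
We also write $\tilde Q=(\sqrt Q-y)^2$.

It follows that $\mathcal C_2\subseteq\mathcal O$, where $\mathcal O$ is the union over $(x,y)$ of the pairs with
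$$R_1\le C\Big(\frac{P_1b}{N(b+x^2)}\Big),\qquad R_c+R_1\le C\Big(\frac{(\sqrt{P_1}+x)^2}{b+\tilde Q+N}\Big)+C\Big(\frac bN\Big).\tag{9}$$
This is the outer bound of [1, Theorem 4], with $x=\rho_{12}\sqrt{P_2}$ and $y=-\rho_{2s}\sqrt{P_2}$.

### B. Lower and Upper Bounds on the Capacity Region

We begin with feedback to the informed encoder only.

**Theorem 3.** *Suppose that $b>N$ and $\lambda:=x^2/b<P_1/N$. Then $\mathcal C_2$ contains the pairs with*
$$R_1\le C\Big(\frac{P_1b}{N(b+x^2)}\Big),\qquad R_c+R_1\le C\Big(\frac{(\sqrt{P_1-\lambda N}+x)^2}{b+\tilde Q+N}\Big)+\frac12\log\frac bN.\tag{10}$$

**Proof.** By continuity, we may assume that (10) holds strictly and that the actual power limits are slightly larger than $P_1$ and $P_2$. Write $R_c+R_1=r'+r''$, with $r',r''\ge0$ strictly below the first and second terms of the sum bound, respectively. Set
$$p=P_1-\lambda N,\qquad\varepsilon=\sqrt{\lambda N/p},\qquad\kappa=\sqrt{b/N},\qquad g=1-y/\sqrt Q.$$
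Then $\kappa>1$ and $\kappa\varepsilon\sqrt p=x$.

**Codebook Generation:** Transmission takes place in $F$ frames. A frame consists of blocks $0,1,\dots,T$ of length $n$. Each block $t\ge1$ has a message $m_t=(w_{c,t},w_{1,t})$. We also split its bits as $m_t=(m_t',m_t'')$, with rates $r'$ and $r''$. The messages of the last frame are fixed.

Each such block has its own i.i.d. $\mathcal N(0,p)$ codebook, and $\mathbf A_t$ denotes the word for $m_t$. Let $\mathbf A_0=0$, and let $\mathbf A_{T+1}$ be a further i.i.d. $\mathcal N(0,p)$ word known to everyone.

**Encoding:** In block $t$, encoder 1 sends $\mathbf A_t+\varepsilon\mathbf A_{t+1}$. From the feedback, encoder 2 subtracts its own input and the state, and obtains
$$\mathbf A_t+\varepsilon\mathbf A_{t+1}+\mathbf Z_t.\tag{11}$$
It decodes and subtracts $\mathbf A_t$, which leaves $\mathbf O_t=\varepsilon\mathbf A_{t+1}+\mathbf Z_t$. In blocks $t\ge1$ it sends
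$$\mathbf X_{2,t}=\kappa\mathbf O_{t-1}-(y/\sqrt Q)\,\mathbf S_t.$$
In block 0 it sends a DPC word $\boldsymbol\Theta$ of power $P_2$. This word carries the messages $m_1'',\dots,m_T''$ of the preceding frame, if there is one, and is coded against the known i.i.d. Gaussian sequence
$$\mathbf S^*=\mathbf S_0+g\sum_{t=1}^T(-\kappa)^{-t}\mathbf S_t.$$

As before, we analyze the system in which encoder 2 uses the true messages. In blocks $t\ge1$ the inputs have variances $p+\lambda N=P_1$ and $\kappa^2(\lambda+1)N+y^2=P_2$. A block that exceeds the power limit is replaced by zeros, which happens with vanishing probability.

**Decoding at encoder 2:** It knows $w_{c,t}$ and has two observations of $\mathbf A_t$, namely $\mathbf O_{t-1}$ and (11). Averaged over the next codebook, their noises are independent and i.i.d. Gaussian, with variances $N$ and $(1+\lambda)N$. The combined signal-to-noise ratio is
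$$\lambda+\frac{p}{(1+\lambda)N}\ \ge\ \frac{P_1}{(1+\lambda)N}=\frac{P_1b}{N(b+x^2)}.$$
So $w_{1,t}$ is decoded reliably by the first bound in (10).

**Decoding at the receiver:** The frames are processed backward. On reaching a frame, the receiver knows all its messages $m_t''$. It observes
$$\mathbf Y_0=\varepsilon\mathbf A_1+\boldsymbol\Theta+\mathbf S_0+\mathbf Z_0,$$
$$\mathbf Y_t=(1+\kappa\varepsilon)\mathbf A_t+\varepsilon\mathbf A_{t+1}+g\mathbf S_t+\kappa\mathbf Z_{t-1}+\mathbf Z_t,\qquad 1\le t\le T.$$
For $t=T,\dots,1$, it subtracts $\varepsilon\mathbf A_{t+1}$ from $\mathbf Y_t$ and decodes $m_t'$. This is a Gaussian channel with signal power $(\sqrt p+x)^2$ and noise variance $\tilde Q+b+N$, so rate $r'$ is reliable.

Let $\mathbf Y_t'$ be the outputs after all the words $\mathbf A_t$ have been removed. The noises telescope:
$$\sum_{t=0}^T(-\kappa)^{-t}\mathbf Y_t'=\boldsymbol\Theta+\mathbf S^*+(-\kappa)^{-T}\mathbf Z_T.$$
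By Costa's theorem [3], this channel has capacity $C(P_2\kappa^{2T}/N)$. Since $P_2>N$, this exceeds $\frac T2\log(b/N)>Tr''$. The receiver therefore recovers the messages $m_t''$ of the preceding frame.

For fixed $T$ and $F$, the error probability tends to zero as $n\to\infty$. The rates are multiplied by $\frac T{T+1}\cdot\frac{F-1}F$, which can be made arbitrarily close to one. ∎

**Remark 2.** In decode-and-forward, the informed encoder knows the coherent part of $X_1$ exactly and adds an independent DPC signal. Here it knows only a noisy estimate of $X_1$, and the noise in that estimate does the work of the DPC signal. This realizes the dependence between the inputs that the bound of [1] allows.

**Theorem 4.** *Suppose that $\delta:=\sqrt{N/\min\{P_1,P_2\}}<1$, and let*
$$\gamma=\frac12\log\frac{(1+\delta)^2}{1-\delta}.$$
*For every $Q$, we have $\mathcal C_2\subseteq\mathcal O$, and $\mathcal C_2$ contains every pair that satisfies (9) with the sum bound lowered by $\gamma$.*

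**Proof.** The inclusion was shown above. Fix $(x,y)$. We may assume $y\le\sqrt Q$, since replacing a larger $y$ by $\sqrt Q$ lowers neither bound in (9). With $\sigma^2=(\sqrt{P_1}+x)^2+b+\tilde Q+N$, the sum bound in (9) equals
$$\frac12\log\frac{\sigma^2}N-C\Big(\frac{\tilde Q}{b+N}\Big).\tag{12}$$

We apply Theorem 3 with $x'=\sqrt{1-\delta}\,x$ and $y'=\sqrt{1-\delta}\,y$, and use primes for the resulting quantities. We have
$$b'=b+\delta(x^2+y^2)\ge\delta P_2\ge N/\delta,\qquad\lambda'N\le N/\delta\le\delta P_1.$$
So the theorem applies, and its bound on $R_1$ is at least the one in (9). Its sum bound equals
$$\frac12\log\frac{\sigma'^2}N-C\Big(\frac{\tilde Q'}{b'+N}\Big)-C\Big(\frac N{b'}\Big),\tag{13}$$
where $\sigma'^2=(\sqrt{P_1-\lambda'N}+x')^2+b'+\tilde Q'+N$.

Since $b'\ge b$ and $\tilde Q'\ge\tilde Q$, we have $\sigma'^2\ge(1-\delta)\sigma^2$. Also $N/b'\le\delta$. Finally, $y-y'\le\delta y$, and the Cauchy–Schwarz inequality gives
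$$\tilde Q'\le\big(\tilde Q^{1/2}+\delta y\big)^2\le\Big(\frac{\tilde Q}{b+N}+\delta\Big)(b+N+\delta y^2)\le\Big(\frac{\tilde Q}{b+N}+\delta\Big)(b'+N).$$
Hence (12) exceeds (13) by at most $-\frac12\log(1-\delta)+2C(\delta)=\gamma$. ∎

We now give feedback to the uninformed encoder.

**Theorem 5.** *The largest value of $R_c+R_1$ is the same in $\mathcal C_1$ and in $\mathcal C_{12}$, and equals*
$$\max\big\{\Psi(\rho,x,y):\ \rho,x,y\ge0,\ \ b=P_2-x^2-y^2\ge0,\ \ (1-\rho^2)(b+N)\ge N\big\}.\tag{14}$$
*It is attained with $R_1=0$. It is strictly larger than $\max_{x,y}\Psi(0,x,y)$, which is the largest sum rate in $\mathcal O$ and the sum capacity without feedback [7].*

**Proof.** The converse is (4) together with (8).

For achievability, continuity lets us assume that (8) is strict, so that $b>0$. Use (7) with $P_1'=P_1$, and take
$$U_1=X_1,\qquad U_2=B+\frac b{b+N}\big(\sqrt{Q(1-\rho^2)}-y\big)G'.$$
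Given $U_1$, this is Costa's choice, so $I(U_2;Y|U_1)-I(U_2;S|U_1)=C(b/N)$. Also $I(U_1;S)=-\frac12\log(1-\rho^2)$. Condition (1) is then the strict form of (8), and the sum bound in (2) is $\Psi(\rho,x,y)$. Theorem 1 with $R_1=0$ places this rate in $\mathcal C_1$.

For the strict inequality, let $(x,y)$ maximize $\Psi(0,\cdot,\cdot)$. Multiply $x$ and $y$ by $\sqrt{1-\eta}$, which makes $b\ge\eta P_2$. Then $\rho=\sqrt{\eta P_2/(\eta P_2+N)}$ satisfies (8). The function $\Psi$ is smooth near $(0,x,y)$, and $\partial\Psi/\partial\rho>0$ there because $(\sqrt{P_1}+x)\sqrt Q>0$. So $\Psi$ changes by $c\sqrt\eta+O(\eta)$ with $c>0$. This is positive for small $\eta$. ∎

**Remark 3.** In this scheme the uninformed encoder correlates its signal positively with the interference, which then adds to the received signal power. A correlation $\rho$ gains rate of order $\rho$, while its description costs rate of order $\rho^2$.

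With feedback to both encoders, the whole region has a simple form at high SNR. For $0\le a\le P_1$ and $P>0$, define
$$\Gamma(a,P)=\max_{0\le q\le\min\{P,Q\}}\frac qQ\Big(P_1+w^2+2w\sqrt{P_1-a}\Big),\qquad w=\sqrt{Q-q}+\sqrt{P-q}.$$
Let $\mathcal R(\Delta)$ be the union over $a\in[0,P_1]$ of the pairs with
$$R_1\le C(a/N),\qquad R_c+R_1\le\frac12\log\frac{\Gamma(a,P_2)}N+\Delta.$$

**Theorem 6.** *For fixed $P_1,P_2,Q$ there is a constant $k$ such that, for all sufficiently small $N$,*
$$\mathcal R(-k\sqrt N)\subseteq\mathcal C_{12}\subseteq\mathcal R(k\sqrt N).$$

**Proof.** Let $P\in[P_2/2,2P_2]$. Taking $q=\min\{P,Q\}$ shows that $\Gamma(a,P)$ is bounded away from zero. The factor in parentheses is bounded, so every maximizing $q$ is at least some $q_0>0$ that does not depend on $a$ or $P$.

The maximand is Hölder continuous of order $1/2$ in $(q,P)$, uniformly in $a$, and the range of $q$ moves by no more than $P$ does. Hence
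$$|\log\Gamma(a,P)-\log\Gamma(a,P_2)|=O\big(\sqrt{|P-P_2|}\big)\tag{15}$$
uniformly in $a$.

*Converse.* In (6), put $a=\operatorname{Var}(X_1|X_2,S)$ and $D=Y-X_1$. Let $v^2=\mathbb ED^2$ and $q=\operatorname{Var}(S|D)$. Projecting $S$ on $D$ gives
$$P_2+N\ge\mathbb E(D-S)^2\ge\big(v-\sqrt{Q-q}\big)^2+q.$$
Thus $q\le\min\{P_2+N,Q\}$ and $v\le\sqrt{Q-q}+\sqrt{P_2+N-q}$.

The projection of $X_1$ on the span of $X_2$ and $S$ has variance at most $P_1-a$, so $\mathbb E[X_1D]\le v\sqrt{P_1-a}$. Therefore
$$\operatorname{Var}(Y)\le P_1+v^2+2v\sqrt{P_1-a}.$$
Also $\operatorname{Var}(S|X_1,Y)\le q$. So (6) gives $R_c+R_1\le\frac12\log(\Gamma(a,P_2+N)/N)$, and (15) applies.

*Achievability.* Put $P=P_2-NQ/q_0$, and let $q$ and $w$ attain $\Gamma(a,P)$. Write $S=\sqrt{Q-q}\,G+\sqrt q\,G'$. Let $A$ and $B$ be further independent Gaussian variables with variances $a$ and $P_2-P$. Choose
$$U_1=G,\qquad X_1=\sqrt{P_1-a}\,G+A,\qquad U_2=B,\qquad X_2=wG-S+B.$$
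The powers are $P_1$ and $P_2$, and $Y=(w+\sqrt{P_1-a})G+A+B+Z$. Condition (1) holds because
$$I(U_1,U_2;S)=\tfrac12\log(Q/q)<C(Q/q_0)=I(U_2;Y|U_1,X_1).$$
The first bound in (2) is $C(a/N)$. The second is
$$\frac12\log\frac{q\operatorname{Var}(Y)}{QN}\ge\frac12\log\frac{\Gamma(a,P)}N,$$
and (15) applies again. ∎

### C. Numerical Examples and Analysis of Some Special Cases

We first compare Theorem 4 with decode-and-forward and with the channel without feedback. In Theorem 1, take $U_1=G$ independent of $S$, and
$$X_1=\sqrt{(1-\theta)P_1}\,G+A,\qquad X_2=xG-yS/\sqrt Q+B,$$
where $A$ has variance $\theta P_1$ and $U_2$ is Costa's choice. This shows that $\mathcal C_2$ contains the region $\mathcal D$ of pairs satisfying, for some $\theta\in[0,1]$ and $(x,y)$,
$$R_1\le C\Big(\frac{\theta P_1}N\Big),\qquad R_c+R_1\le C\Big(\frac{\theta P_1+(\sqrt{(1-\theta)P_1}+x)^2}{b+\tilde Q+N}\Big)+C\Big(\frac bN\Big).\tag{16}$$
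These are two of the three inequalities in the outer bound of [8, Theorem 9]. Hence $\mathcal C_0\subseteq\mathcal D\subseteq\mathcal C_2$.

**Corollary 1.** *Fix $P_1$ and $P_2<Q$, and let $C_{\rm sum}(N)$ be the sum capacity without feedback. There are $a,c>0$ such that the following holds as $N\to0$. The region $\mathcal C_2$ contains a pair with $R_1=C(a/N)$ and sum rate $C_{\rm sum}(N)-o(1)$. Every pair in $\mathcal D$, and hence in $\mathcal C_0$, with that value of $R_1$ has sum rate at most $C_{\rm sum}(N)-c$.*

**Proof.** Define
$$f_\theta(x,y)=\frac b{b+\tilde Q}\Big(P_1+P_2+Q+2x\sqrt{(1-\theta)P_1}-2y\sqrt Q\Big),$$
and let $f^*_\theta$ be its maximum, which is non-increasing in $\theta$. Since $P_2<Q$, the quantity $\tilde Q$ is bounded away from zero. The sum bound in (16) is therefore $\frac12\log\big((f_\theta+o(1))/N\big)$, uniformly in $\theta,x,y$. For $\theta=0$ it is the sum bound in (9). In particular, $C_{\rm sum}(N)=\frac12\log(f_0^*/N)+o(1)$.

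Every maximizer of $f_0$ has $b>0$. It also has $x>0$, because $\partial f_0/\partial x>0$ at $x=0$ when $b>0$. Since $f_\theta\le f_0$, with strict inequality when $\theta bx>0$, we get $f_\theta^*<f_0^*$ for all $\theta>0$.

At a maximizer of $f_0$, let $a=\min\{P_1b/(b+x^2),\,f_0^*/2\}$. Theorem 4 gives the required pair in $\mathcal C_2$. In $\mathcal D$, the rate $R_1=C(a/N)$ forces $\theta\ge a/P_1$, which gives the constant loss. ∎

As an illustration, take $P_1=P_2=Q=1$ and $N\to0$, and write the largest sum rate as $\frac12\log(\Lambda/N)+o(1)$. Numerical maximization of the formulas above gives the following values of $\Lambda$.

| Setting | $R_1=0$ | $R_1=C(2/(3N))$ |
|---|---|---|
| No feedback, or decode-and-forward | 2.00 | at most 1.75 |
| Feedback to the informed encoder | 2.00 | 2.00 |
| Feedback to both encoders | 3.10 | 2.45 |
| No interference | 4.00 | 3.15 |

The second row is attained at $x=y=1/2$.

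**Special Cases:** Two of the cases examined in [1] have exact answers with feedback at every SNR.

*1) Strong interference.* In [1, Corollary 1], the following region is obtained without feedback at high SNR.

**Corollary 2.** *As $Q\to\infty$ with $P_1,P_2,N$ fixed, both $\mathcal C_2$ and $\mathcal C_{12}$ converge to the set of pairs with $R_1\le C(P_1/N)$ and $R_c+R_1\le C(P_2/N)$.*

**Proof.** For achievability, take $\theta=1$ and $x=y=0$ in (16). For the converse, use in (6) the bounds $\operatorname{Var}(S|X_1,Y)\le P_2+N$ and $\operatorname{Var}(Y)\le(\sqrt{P_1}+\sqrt{P_2}+\sqrt Q)^2+N$. ∎

*2) The uninformed encoder sends at its interference-free rate.* The numerical examples of [1] show that this is possible for some parameters and not for others.

**Corollary 3.** *The pair $(R_c,C(P_1/N))$ lies in $\mathcal C_2$, and likewise in $\mathcal C_{12}$, if and only if*
$$0\le R_c\le\max_y\Psi(0,0,y)-C(P_1/N).$$
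*Such a pair exists if and only if $b(b+\tilde Q+N)\ge P_1\tilde Q$ for some $y\in[0,\sqrt{P_2}]$, where $b=P_2-y^2$.*

**Proof.** For achievability, take $\theta=1$ and $x=0$ in (16). Conversely, (6) forces $\operatorname{Var}(X_1|X_2,S)=P_1$, so $\rho=x=0$ in (7). The last statement is the inequality $\Psi(0,0,y)\ge C(P_1/N)$ rearranged. ∎

Without feedback, the corresponding condition is $b(b+\tilde Q)\ge(P_1+N)\tilde Q$ [8, Corollary 12]. In the limit of strong interference, feedback thus lowers the helper power required from $P_1+N$ to $P_1$.

At finite SNR and finite $Q$, the boundaries of $\mathcal C_2$ and $\mathcal C_{12}$ between their corners remain open. For $\mathcal C_1$ we have determined only the sum capacity.
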